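# On the Breadth of Macro Causes: A Sharp Power Law for Abstractions of Noisy Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many micro variables a macro cause can depend on when it belongs to a $\Phi$-abstraction of a noisy causal model. Suppose that the macro cause has $m$ values, whose effects differ by at least $\delta$ in total variation. For micro models with bounded degree, bounded alphabets and uniformly positive mechanisms, the answer is at most $C\delta^{-C}\log m$, however large the model is. For independent binary units with error rate $\varepsilon$ and fixed $m$, we determine the exact exponent of $1/\delta$. It has a phase transition at $\varepsilon=1/4$. For all but countably many $\varepsilon$, stochastic transformations attain a larger exponent than deterministic ones precisely when $\varepsilon<1/4$. We also characterize the mechanisms with a binary cause whose populations escape every such bound.

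## 1. Introduction

A macro variable is meant to summarize many micro variables and still make a difference to its effects. Otsuka and Saigo (2022) give a test for when such a summary is legitimate. They merge variables along a graph homomorphism, and show that a proposed deterministic merger yields a $\Phi$-abstraction exactly when the micro mechanisms are *causally homogeneous* with respect to it. Their example merges two cholesterol variables. It leaves open how far merging can go: can a homogeneous macro cause with a sizable effect depend on a million micro variables?

Consider $n$ independent units $X_i\to Y_i$, where $X_i=\pm1$ and $Y_i$ copies $X_i$ with error probability $\varepsilon$. Taking majorities on both sides fails the test, since the chance of a positive majority among the $Y_i$ depends on the margin among the $X_i$. Taking products on both sides passes it, but the macro effect is only $\delta=(1-2\varepsilon)^n$. This suggests that a macro cause can depend on about $\log(1/\delta)$ units.

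We show that the true law is polynomial in $1/\delta$. The upper bound holds for interacting micro variables as well as independent ones. In the example above, the largest number of units on which a macro cause with a fixed number of values can depend is $\delta^{-\gamma(\varepsilon)+o(1)}$, where

$$
\gamma(\varepsilon)=
\begin{cases}
\dfrac{\log(2-2\varepsilon)}{\log\frac{1-\varepsilon}{1-2\varepsilon}}, & 0<\varepsilon\le \frac14,\\[3ex]
\dfrac{\log 2}{\log\frac{1}{1-2\varepsilon}}, & \frac14\le\varepsilon<\frac12 .
\end{cases}
$$

Under heavy noise a deterministic transformation attains this exponent. Under light noise we attain it with a random code and a stochastic transformation, and for generic $\varepsilon$ no deterministic transformation can match it.

Section 2 defines the two quantities being traded off. Section 3 proves the general power law, and Section 4 finds the exact exponent. Section 5 relates the results to earlier work. Section 6 examines what happens without positivity or exact commutativity, and Section 7 concludes. Two proofs are deferred to the appendices.

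## 2. Breadth and Strength of a $\Phi$-abstraction

A causal model on a DAG $G$ assigns a finite set to each variable and a stochastic matrix to each mechanism. We write $f_x$ for the column of a stochastic matrix $f$ at input $x$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and the *distance* between distributions $P,Q$ is $\frac12\|P-Q\|$. Logarithms are natural unless a base is shown.

Let $\phi:G\to H$ be a homomorphism of DAGs, and $W$ a variable of $H$. The micro variables $Y_1,\dots,Y_{n'}$ in $\phi^{-1}(W)$ are pairwise non-adjacent. Their parents lie among the variables $X_1,\dots,X_n$ of $\phi^{-1}(\mathrm{PA}(W))$. Their mechanisms therefore combine into one stochastic matrix

$$
f:X=\prod_i X_i\longrightarrow Y=\prod_j Y_j,\qquad f(y\mid x)=\prod_j f_j(y_j\mid x_{\mathrm{PA}(Y_j)}),
$$

which we call a *layer*. As in Otsuka and Saigo (2022, Section 6), a transformation acts on the joint value of the variables being merged. The naturality condition for the mechanism of $W$ is then

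$$
\alpha\cdot f=g\cdot\tau. \tag{1}
$$

Here $g:X'\to Y'$ is the macro mechanism, $\tau:X\to X'$ transforms the cause, and $\alpha:Y\to Y'$ transforms the effect.

We take $\tau$ to be a surjective function, so that each micro intervention realizes a definite macro intervention. The matrix $\alpha$ may be stochastic, as their definition permits. A transformation that also commutes with the copier must be deterministic (Fong, 2013). Our upper bounds cover that case too, and Theorem 10 treats it separately. Values of $X'$ with the same effect can be identified without disturbing (1), so we assume that this has been done.

**Definition 1 (breadth and strength).** An *abstraction* of $f$ is a triple $(\tau,\alpha,g)$ satisfying (1), in which $g$ has $m=|X'|\ge2$ pairwise distinct columns. Its *breadth* $N$ is the number of variables $X_i$ on which $\tau$ depends. Its *strength* $\delta$ is the least distance between two columns of $g$.

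For binary macro variables, the strength is the absolute value of the average causal effect.

We call $X_i$ *relevant* if $\tau$ depends on it, and *pivotal at $x$* if changing $x_i$ alone can change $\tau(x)$. For a vector-valued function $h$ on $Y$, put $f^*h(x)=\sum_y f(y\mid x)h(y)$. Viewing $\alpha$ as the function $y\mapsto\alpha_y$, equation (1) reads

$$
U(x):=f^*\alpha(x)=g_{\tau(x)}.
$$

Thus $U$ has the same level sets as $\tau$, and its nonzero differences have norm at least $2\delta$.

A vector-valued function $w$ is *gapped* if it is not identically zero and all its nonzero values have norm at least $1$. We write $\mu(w)$ for the fraction of inputs at which $w\neq0$. Averages over inputs are always uniform.

## 3. A Power Law for Noisy Models

Some assumption on the micro model is needed. Without noise, any function of the causes can be recomputed from copies of them. With unbounded degree, a single mechanism can compute it directly.

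**Definition 2 (noisy layer).** Let $q\ge2$, $D\ge1$ and $0<\eta\le\frac12$. A layer is *$(q,D,\eta)$-noisy* if each $X_i$ has at most $q$ values and at most $D$ children, each $Y_j$ has at most $D$ parents, and every entry of every $f_j$ is at least $\eta$.

Fixing some of the causes in such a layer gives another one. Set

$$
\theta=\eta^D,\qquad c=\frac{D^2\log q}{-\log(1-\theta)}.
$$

Let $J_i$ index the children of $X_i$. Let $B_i$ consist of $i$ and the indices of all parents of these children, so that $|B_i|\le D^2$. If we fix $x_{B_i}=z$, the block $Y_{J_i}$ has a distribution $P_z$ with all entries at least $\theta$. The other effects form a noisy layer $\bar f$ over the remaining causes, and $\bar f$ does not depend on $z_i$. Hence, if $z,z'$ differ only at $i$ and $t$ is real,

$$
f^*h(z,\cdot)-t\,f^*h(z',\cdot)=\bar f^*\bar h,\qquad \max\|\bar h\|\le\|P_z-tP_{z'}\|\,\max\|h\|, \tag{2}
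$$

where $\bar h=\sum_{y_{J_i}}(P_z-tP_{z'})(y_{J_i})\,h(y_{J_i},\cdot)$.

We first show that a gapped function which passes through a noisy layer cannot have very small support.

**Lemma 3.** Let $f$ be $(q,D,\eta)$-noisy. If $w=f^*h$ is gapped and $\max\|h\|\le M$, then $\mu(w)\ge M^{-c}$.

*Proof.* We use induction on $n$. For $n=0$ we have $\mu(w)=1$ and $M\ge1$.

If no value of $x_1$ makes $w$ vanish identically, apply the induction hypothesis to each restriction and average.

Otherwise there are assignments $z,z'$ to $B_1$, differing only in the first coordinate, such that $w(z,\cdot)$ is gapped and $w(z',\cdot)=0$. Apply (2) with $t=\theta$. Since $P_z\ge\theta P_{z'}$ entrywise, we have $\|P_z-\theta P_{z'}\|=1-\theta$. So $w(z,\cdot)=\bar f^*\bar h$ with $\max\|\bar h\|\le(1-\theta)M$. By induction,

$$
\mu(w)\ge q^{-D^2}\big((1-\theta)M\big)^{-c}=M^{-c}.\qquad\blacksquare
$$

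The next lemma limits how many variables can matter at a single point.

**Lemma 4.** Let $f$ be $(q,D,\eta)$-noisy, let $\alpha$ be any stochastic matrix on $Y$, and let $R$ be the rank of $\alpha\cdot f$. For any $x$ and $\kappa>0$, the number of indices $i$ for which some change of $x_i$ moves $f^*\alpha(x)$ by a distance of at least $\kappa$ is at most

$$
\frac{D^2\log R}{2\theta^2\kappa^2}.
$$

*Proof.* Write $U=f^*\alpha$, and suppose there are $s$ such indices. Greedily choose a subset $S$ of at least $s/D^2$ of them with pairwise disjoint sets $J_i$. Fix a suitable change for each $i\in S$. For $I\subseteq S$, let $x^I$ be the result of making the changes in $I$.

Let $P_i$ and $P_i'$ be the distributions of $Y_{J_i}$ under $x$ and $x^{\{i\}}$. Since $P_i\ge\theta$ entrywise, both of

$$
P_i^{\pm}=P_i\pm\theta(P_i'-P_i)
$$

are probability distributions. Draw independent uniform signs $Z=(Z_i)_{i\in S}$. Given $Z$, independently draw each block $Y_{J_i}$ from $P_i^{Z_i}$ and the remaining effects as under $x$. Finally draw $Y'$ from $\alpha_Y$.

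The distribution of $Y'$ is $U(x)$. Given $Z_i=\pm1$, it is $U(x)\pm\theta\,(U(x^{\{i\}})-U(x))$. By Pinsker's inequality, the mutual information $I(Z_i;Y')$ is at least $2\theta^2\kappa^2$. Since the signs are independent,

$$
I(Z;Y')\ge\sum_{i\in S}I(Z_i;Y')\ge2|S|\theta^2\kappa^2.
$$

On the other hand, each conditional distribution of $Y'$ given $Z$ is a linear combination of the vectors $U(x^I)$. So the matrix

$$
Q(z,y')=\frac{\Pr(z,y')}{\sqrt{\Pr(z)\Pr(y')}},
$$

with null outcomes omitted, has rank at most $R$. It represents a conditional expectation in orthonormal bases, so its singular values are at most $1$. Jensen's inequality now gives $I(Z;Y')\le\log\sum_{z,y'} Q(z,y')^2\le\log R$. $\blacksquare$

**Theorem 5.** Every abstraction of a $(q,D,\eta)$-noisy layer satisfies

$$
N\le\frac{D^2q^{D^2}}{2\theta^2}\;\delta^{-c-2}\,\log m .
$$

*Proof.* If $X_i$ is relevant, there are assignments $z,z'$ to $B_i$, differing only at $i$, for which

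$$
w=\frac{U(z,\cdot)-U(z',\cdot)}{2\delta}
$$

is gapped. By (2) with $t=1$, Lemma 3 applies to $w$ with $M=1/\delta$. So $X_i$ is pivotal at a fraction at least $q^{-D^2}\delta^c$ of all inputs.

By (1), the rank of $\alpha\cdot f$ is at most $m$. Lemma 4 therefore bounds the number of pivotal variables at each input by $D^2\log m/(2\theta^2\delta^2)$. Averaging over inputs gives the result. $\blacksquare$

In other words, each bit of a macro cause can account for only polynomially many micro variables in $1/\delta$. The factor $\log m$ cannot be reduced: the identity abstraction of the units in Section 1 has $N=\log_2m$ and $\delta=1-2\varepsilon$.

The bound passes from single mechanisms to whole models.

**Corollary 6.** Suppose that a micro model has in- and out-degrees at most $D$, at most $q$ values per variable, and all mechanism entries at least $\eta$. Take a $\Phi$-abstraction given by surjective functions $\tau_V$. For a macro variable $W$, let $m_W$ be the number of distinct columns of its mechanism, and $\delta_W$ their least distance.

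Suppose that any two values of $V$ affect some child differently, for some values of that child's other parents. Then $\tau_V$ depends on at most

$$
\frac{D^2q^{D^2}}{2\theta^2}\sum_{W}\delta_W^{-c-2}\log m_W
$$

micro variables, where $W$ ranges over the children of $V$ with $m_W\ge2$.

*Proof.* Suppose that changing $X_i$ changes $\tau_V$. Choose a child $W$ and values of its other parents that distinguish the two values of $V$. By surjectivity, these parent values are realized by micro states. So $X_i$ is relevant in (1) for $W$, after equal columns are identified. Apply Theorem 5 to each child. $\blacksquare$

## 4. The Exact Exponent

We return to $n$ independent units on $\{\pm1\}$ with error rate $0<\varepsilon<\frac12$. Put

$$
\rho=1-2\varepsilon,\qquad r=\frac1\rho,\qquad a=\frac{r+1}2=\frac{1-\varepsilon}{\rho},\qquad b=\frac{r-1}2 .
$$

Every function on $\{\pm1\}^n$ is a multilinear polynomial. Let $T_t$ be the operator that multiplies its homogeneous part of degree $k$ by $t^k$. For $|t|\le1$ this is an averaging operator. We have $f^*=T_\rho$, so (1) is equivalent to $\alpha=T_rU$. Write $\Delta_ih=h|_{x_i=1}-h|_{x_i=-1}$.

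The first step refines Lemma 3. It describes the support of $w$ and bounds two norms of $T_rw$ through a single random variable.

**Lemma 7.** For every gapped $w$ on $\{\pm1\}^n$ there is a random integer $K\ge0$ such that

$$
\mu(w)=\mathbb E\,2^{-K},\qquad \mathbb E\|T_rw\|\ge\mathbb E\,(r/2)^K,\qquad \max\|T_rw\|\ge a^K\ \text{ almost surely}.
$$

*Proof.* For $n=0$ take $K=0$. Otherwise let $w_\pm$ be the restrictions of $w$ to $x_1=\pm1$, and put $h_\pm=T_rw_\pm$. The two restrictions of $T_rw$ are

$$
ah_+-bh_-\qquad\text{and}\qquad ah_--bh_+ .
$$

Suppose $w_-=0$. Passing from $w_+$ to $w$ multiplies $\mu$ by $\frac12$, the mean norm by $(a+b)/2=r/2$, and the maximum norm by $a$. Take $K=K_++1$, where $K_+$ is given by induction. The case $w_+=0$ is symmetric.

If both restrictions are nonzero, let $K$ be $K_+$ or $K_-$ with equal probability. This gives the formula for $\mu(w)$. The functions $h_+$ and $h_-$ are convex combinations of the two restrictions of $T_rw$, with weights $(1-\varepsilon,\varepsilon)$ and $(\varepsilon,1-\varepsilon)$. Hence

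$$
\max\|T_rw\|\ge\max\|h_\pm\|,\qquad \mathbb E\|T_rw\|\ge\tfrac12\big(\mathbb E\|h_+\|+\mathbb E\|h_-\|\big),
$$

which gives the two inequalities. $\blacksquare$

The second step replaces the factor $\delta^{-2}$ from Lemma 4 by a power of $\log(2/\delta)$.

**Lemma 8.** There is a number $d\le C_\varepsilon\, m^{17}\log^{24}(2/\delta)$ with the following property. In every abstraction of these units with $|X'|\le m$ and strength at least $\delta$:

1. at most $d$ variables are pivotal at any input;
2. $\sum_i\|\Delta_i\alpha(y)\|\le4md^2$ for every $y$.

*Proof.* See Appendix A. $\blacksquare$

Let $N_{\varepsilon,m}(\delta)$ be the largest breadth of such an abstraction, over all $n$.

**Theorem 9.** For fixed $0<\varepsilon<\frac12$ and $m\ge2$,

$$
N_{\varepsilon,m}(\delta)=\delta^{-\gamma(\varepsilon)+o(1)}\qquad(\delta\to0),
$$

where $\gamma=\log(2a/r)/\log a$ if $r\le2$, and $\gamma=1/\log_2r$ if $r\ge2$.

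This is the exponent displayed in Section 1, since $2a/r=2-2\varepsilon$, and $r=2$ means $\varepsilon=\frac14$.

*Proof. Upper bound.* For each relevant $X_i$, the function $w_i=\Delta_iU/(2\delta)$ is gapped, and $\Delta_i\alpha=2r\delta\,T_rw_i$. Since $\|\Delta_i\alpha\|\le2$, this identity and Lemma 8 give

$$
\max\|T_rw_i\|\le\frac1\delta,\qquad \sum_i\mathbb E\|T_rw_i\|\le\frac{2md^2}{\delta},\qquad \sum_i\mu(w_i)\le d. \tag{3}
$$

Let $K_i$ be given by Lemma 7.

If $r\le2$, the first inequality in (3) gives $K_i\le k:=\log(1/\delta)/\log a$. The second then gives $N(r/2)^k\le2md^2/\delta$, that is,

$$
N\le2md^2\,\delta^{-\log(2a/r)/\log a}.
$$

If $r\ge2$, put $\nu=\log_2r-1\ge0$. The function $t\mapsto t^{-\nu}$ is convex, so $\mathbb E(r/2)^{K_i}\ge\mu(w_i)^{-\nu}$. Using convexity again, with the last two inequalities in (3),

$$
\frac{2md^2}{\delta}\ge\sum_i\mu(w_i)^{-\nu}\ge N\Big(\frac dN\Big)^{-\nu}.
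$$

Hence $N\le(2md^{2+\nu}/\delta)^{1/\log_2r}$. In both cases the upper bound follows from $d=\delta^{-o(1)}$.

*Lower bound for $r\ge2$.* We use the functions of Chiarelli, Hatami and Saks (2020), defined on disjoint sets of variables by

$$
\Xi_1(x)=x,\qquad \Xi_{k+1}(u,v,x,x')=\frac{u+v}2\,\Xi_k(x)+\frac{u-v}2\,\Xi_k(x').
$$

The function $\Xi_k$ is $\pm1$-valued, homogeneous of degree $k$, and depends on $3\cdot2^{k-1}-2$ variables. Use it as both $\tau$ and $\alpha$. Since $T_\rho\Xi_k=\rho^k\Xi_k$, this gives an abstraction of strength $\rho^k$. Taking the largest $k$ with $\rho^k\ge\delta$ yields the exponent $1/\log_2r$. This construction is deterministic and works for every $r>1$.

*Lower bound for $r\le2$.* For $v\in\{\pm1\}^k$ put

$$
e_v(y)=\prod_{j=1}^k\frac{1+rv_jy_j}{2},
$$

the image under $T_r$ of the indicator of $v$. Then $|e_v(y)|\le a^k$ and $\sum_v|e_v(y)|=r^k$.

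Form a code $\mathcal C$ by including each $v$ independently with probability $(a/r)^k=(1-\varepsilon)^k$. For fixed $y$, the sum

$$
\Sigma_y=a^{-k}\sum_{v\in\mathcal C}|e_v(y)|
$$

has mean $1$ and independent terms in $[0,1]$. From $e^t\le1+(e-1)t$ on $[0,1]$ we get $\mathbb Ee^{\Sigma_y}\le e^{e-1}<e^2$. So the probability that $\Sigma_y>k+3$ for some $y$ is less than $2^ke^{-k-1}<\frac12$.

The size $|\mathcal C|$ is binomial with mean $(2a/r)^k\to\infty$. For large $k$ we can therefore fix a code with $|\mathcal C|\ge\frac12(2a/r)^k$ and $\Sigma_y\le k+3$ for all $y$.

Now use $k$ units $x$ as an address, and one further unit $z_v$ for each codeword. Define the $\{0,1\}$-valued function

$$
\tau(x,z)=\sum_{v\in\mathcal C}\mathbf 1[x=v]\,\frac{1+z_v}{2}.
$$

It depends on every $z_v$, and $|T_r\tau|\le M:=(k+3)a^{k+1}$. For a binary $Y'$, set

$$
\alpha(1\mid\cdot)=\frac12+\frac{T_r\tau}{2M},\qquad g(1\mid x')=\frac12+\frac{x'}{2M}. \tag{4}
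$$

These matrices are stochastic and satisfy (1), with strength $1/(2M)$. Taking the largest $k$ with $1/(2M)\ge\delta$ yields the exponent $\log(2a/r)/\log a$. $\blacksquare$

The second construction uses a stochastic transformation, and for generic noise this cannot be avoided. Define $N^{\det}_{\varepsilon,m}(\delta)$ as before, but with $\alpha$ required to be deterministic.

**Theorem 10.** Fix $m\ge2$. If $\varepsilon\ge\frac14$, or if $\varepsilon$ is transcendental, then

$$
N^{\det}_{\varepsilon,m}(\delta)=\delta^{-1/\log_2r+o(1)}.
$$

*Proof.* See Appendix B. $\blacksquare$

For $r<2$ the stochastic and deterministic exponents are

$$
1+\frac{\log(2/r)}{\log a}\qquad\text{and}\qquad1+\frac{\log(2/r)}{\log r}.
$$

The first is larger because $a<r$. For transcendental $\varepsilon$ near $0.1$ they are about $4.99$ and $3.11$, and their ratio tends to $2$ as $\varepsilon\to0$.

## 5. Comparison with Earlier Work

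Causal homogeneity (Otsuka and Saigo, 2022, Theorem 8) is a form of the lumpability condition of Kemeny and Snell (1960). It tests a given pair of partitions, whereas our results concern all pairs at once. Identifying causes that have the same effect follows Chalupka, Perona and Eberhardt (2016). Later work studies lumpings of Bayesian networks (Hoessly, 2024) and extends the categorical framework (Englberger and Dhami, 2025; Lorenz and Tull, 2026). We know of no bound on breadth in terms of strength in this literature. Rubenstein et al. (2017) obtain exact transformations by averaging any number of variables in a linear model. There is no conflict with Theorem 5, as their macro cause is continuous and has values with arbitrarily close effects.

The closest mathematical work is that of Filmus, Lifshitz, Minzer and Mossel (2020). They study $Tp=\lambda\tau$ and its approximate version, for bounded $p$, Boolean $\tau$, and an operator $T$ that independently turns ones into zeros. They show that $\tau$ is close to a function of boundedly many variables, and they classify the solutions when a one survives with probability at most $\frac12$. Theorem 5 instead bounds the exact number of relevant variables, and allows interacting mechanisms and many-valued causes. Theorem 11 below extends their example relating OR to XOR, and the threshold at which it appears, to all mechanisms with a binary cause.

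A two-sided version of (1) arises in secure non-interactive simulation (Khorasgani, Maji and Nguyen, 2022; Bhushan et al., 2022). There the square must commute for the reverse channel too. This confines solutions to eigenspaces, where theorems on low-degree functions apply. The use of homogeneous Boolean functions as exact solutions comes from that setting. The causal condition is one-sided, and Theorem 9 shows that for $\varepsilon<\frac14$ homogeneous solutions are no longer optimal.

Several proof ideas are borrowed. Counting relevant variables by how often each is pivotal goes back to Simon (1983) and Nisan and Szegedy (1994). Ambainis and de Wolf (2014) use codewords as addresses, and our estimate of $\Sigma_y$ is a covering argument in the style of Han and Verdú (1993).

Theorem 9 can also be read as a statement about Boolean functions. By (4) and the two constructions, the least value of $\max|T_r\tau|$ over Boolean functions with at least $N$ relevant variables is $N^{1/\gamma+o(1)}$. Nisan and Szegedy show that a Boolean function of degree $k$ has at most $k2^{k-1}$ relevant variables. Our statement is an analogue of theirs, with the size of $T_r\tau$ in place of the degree.

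## 6. Existence Conditions for Broad Abstractions

We now ask when breadth can be unbounded at a fixed strength. Positivity rules this out, but a mechanism with zero entries may or may not allow it. For a binary cause there is an exact criterion. Given $f:\{\pm1\}\to Y$, define its *overlap* by

$$
\omega(f)=\min\big\{f_+(\operatorname{supp}f_-),\ f_-(\operatorname{supp}f_+)\big\}.
$$

**Theorem 11.** Let $f:\{\pm1\}\to Y$ be a stochastic matrix with $f_+\ne f_-$.

1. If $\omega(f)\le\frac12$, then for every $n\ge1$ the layer $f^{\otimes n}$ has an abstraction with $m=2$, breadth $n$ and strength $\frac12$.
2. If $\omega(f)>\frac12$, then every abstraction of every $f^{\otimes n}$ satisfies $N\le Cm^2\delta^{-C}$, where $C$ depends only on $f$.

*Proof.* (1) By symmetry, suppose $\omega=f_-(\operatorname{supp}f_+)\le\frac12$. Let $h=1$ on $\operatorname{supp}f_+$ and $h=-\omega/(1-\omega)$ elsewhere. Then $|h|\le1$, and $h$ has mean $1$ under $f_+$ and mean $0$ under $f_-$. Put

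$$
\alpha(1\mid y)=\tfrac12\Big(1+\prod_ih(y_i)\Big).
$$

The probability of $Y'=1$ is $1$ when all $x_i=1$, and $\frac12$ otherwise. Let $\tau$ distinguish these two cases.

(2) For small $t>0$,

$$
\|f_\pm-tf_\mp\|=1-t\big(2f_\mp(\operatorname{supp}f_\pm)-1\big)\le1-\theta'
$$

for some $\theta'\in(0,1)$. Use this $t$ in (2). The proof of Lemma 3 then goes through with $q=2$, $D=1$ and $\theta'$ in place of $\theta$. As in Theorem 5, each relevant variable is pivotal at a fraction at least $\frac12\delta^{c'}$ of the inputs, where $c'$ depends only on $f$.

It remains to bound the average number of pivotal variables. Take the causes to be uniform, and let $\zeta(y)=\mathbb E[X_1\mid Y_1=y]$. Then $\mathbb E\zeta=0$. Also $\lambda=\mathbb E\zeta^2$ lies in $(0,1)$, because the two columns differ and their supports meet.

For $p:Y^n\to[0,1]$, the function $u=(f^{\otimes n})^*p$ has multilinear coefficients

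$$
\hat u(S)=\mathbb E\Big[p(Y)\prod_{i\in S}\zeta(Y_i)\Big].
$$

Bessel's inequality gives $\sum_S\lambda^{-|S|}\hat u(S)^2\le1$. Therefore

$$
\sum_i\mathbb E(\Delta_iu)^2=4\sum_S|S|\,\hat u(S)^2\le4\max_{k\ge1}k\lambda^k .
$$

For each pair of columns of $g$, choose an event $A\subseteq Y'$ on which they differ by at least $\delta$, and take $p(y)=\alpha_y(A)$. Whenever $X_i$ is pivotal, one of the resulting functions has $|\Delta_iu|\ge\delta$. So the average number of pivotal variables is at most $2m^2\delta^{-2}\max_kk\lambda^k$, and the result follows. $\blacksquare$

For example, suppose that each unit either transmits its cause or reports an erasure. Arbitrarily broad binary macro causes of fixed strength exist if and only if the erasure probability is at most $\frac12$.

One might also try to escape the bound by allowing errors. Say that $(\tau,\alpha,g)$ is an *approximate abstraction* if $f^*\alpha(x)$ is within distance $\delta/3$ of $g_{\tau(x)}$ for every $x$, with $N$ and $\delta$ as in Definition 1. Breadth remains bounded, although the power law fails.

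**Theorem 12.** An approximate abstraction of a $(q,D,\eta)$-noisy layer satisfies

$$
N\le s\,q^{2s},\qquad\text{where } s=\frac{9D^2\log|Y'|}{2\theta^2\delta^2}.
$$

For the units of Section 4, there are approximate abstractions with binary macro variables, $N\to\infty$ and $\delta=N^{-o(1)}$.

*Proof.* A change of $\tau$ moves $f^*\alpha$ by at least $\delta/3$. By Lemma 4, at most $s$ variables are pivotal at each point. We now follow Simon's argument.

For a relevant $X_i$, choose values $v,v'$ such that $A=\{x_{-i}:\tau(v,x_{-i})\ne\tau(v',x_{-i})\}$ is nonempty. Call a coordinate an *exit* at a point of $A$ if changing it can lead out of $A$. Each point has at most $2s$ exits.

A nonempty set with at most $k$ exits per point has density at least $q^{-k}$. To see this, slice along the first coordinate and use induction. If all slices are nonempty, average over them. Otherwise the first coordinate is an exit at every point, and a nonempty slice has at most $k-1$ exits per point.

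Since $X_i$ is pivotal whenever $x_{-i}\in A$, averaging gives $Nq^{-2s}\le s$.

For the second statement we use a result of Ambainis and de Wolf (2014). For arbitrarily large $N$, there are a $\{0,1\}$-valued $\tau$ with $N$ relevant variables and a polynomial $p$ of degree $k=O(\log N/\log\log N)$ with $|p-\tau|\le\frac13$.

For each $y$, the polynomial $t\mapsto T_t(p-\frac12)(y)$ has degree at most $k$ and is bounded by $1$ on $[-1,1]$. By the extremal property of Chebyshev polynomials, its absolute value at $t=r$ is at most $(2r)^k$. Take

$$
\delta=\tfrac12(2r)^{-k},\qquad \alpha(1\mid\cdot)=\tfrac12+\delta\,T_r(p-\tfrac12),\qquad g(1\mid x')=\tfrac12+\delta\,(x'-\tfrac12).
$$

The error is $\delta|p-\tau|\le\delta/3$, and $\delta=N^{-o(1)}$. $\blacksquare$

## 7. Discussion

Causal homogeneity is a condition on individual mechanisms, yet it limits the scale of a whole abstraction. In a noisy model of bounded degree, a macro cause that depends on very many micro variables must either have very many values or have two values with nearly the same effect. Theorem 5 quantifies this, and Theorem 9 gives the exact rate for binary symmetric units.

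This does not rule out familiar macro causes such as the result of an election. Their effects are stable away from near ties, while naturality demands consistency at every micro state. By Theorem 12, allowing a small uniform error does not remove the obstruction. To describe such causes with few macro values, one must restrict or weight the micro interventions, or use mechanisms outside Definition 2.

Three questions remain. We have found the exact exponent only for binary symmetric units. For algebraic $\varepsilon<\frac14$, we know only that the deterministic growth rate lies between the two exponents of Section 4. Finally, Theorem 11 is confined to binary micro causes.

## Appendix A. Proof of Lemma 8

We use three known facts.

- *Markov's inequality.* If a real polynomial of degree at most $L$ varies by at most $v$ on an interval of length $\ell$, its derivative there is at most $L^2v/\ell$ in absolute value.
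- *Sensitivity and depth.* A Boolean function with at most $s$ pivotal variables at each point has degree at most $s^2$ (Huang, 2019). A Boolean function of degree $k$ has a decision tree of depth at most $2k^4$ (Nisan and Smolensky; see Buhrman and de Wolf, 2002).
- *Auerbach's lemma.* A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one.

**Splitting the values of $U$.** Let $V\ge\delta$ be the largest distance between two values of $U$, attained on an event $A\subseteq Y'$. Put $p(y)=\alpha_y(A)$ and $u=T_\rho p$. The function $u$ takes at most $m$ values, and its maximum and minimum differ by $V$. So two consecutive values differ by at least $V/m$. Let the Boolean function $\chi(x)$ record on which side of this gap $u(x)$ lies.

Fix $x$, let $S$ be the set of coordinates pivotal for $\chi$ at $x$, and suppose $s=|S|\ge1$. Let $\psi(t)$ be the mean of $u$ when each coordinate of $x$ in $S$ is flipped independently with probability $t$. Then $\psi$ varies by at most $V$ on $[0,1]$. All single flips in $S$ cross the gap in the same direction, so

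$$
|\psi'(0)|\ge sV/m .
$$

Let $Y$ be drawn from $f_x$, and put

$$
\xi_i=\frac{f_i(Y_i\mid -x_i)}{f_i(Y_i\mid x_i)}-1 .
$$

The $\xi_i$ are independent, with mean zero and variance $\sigma^2=\rho^2/(\varepsilon(1-\varepsilon))$, and

$$
\psi(t)=\mathbb E\Big[p(Y)\prod_{i\in S}(1+t\xi_i)\Big].
$$

Products of the $\xi_i$ over distinct subsets are orthogonal. By Cauchy–Schwarz, the coefficient of $t^k$ for $k\ge1$ has absolute value at most

$$
\sigma^k\binom sk^{1/2}\le\Big(\frac{e\sigma^2s}{k}\Big)^{k/2}.
$$

Set

$$
L=\lceil\log_2(2/\delta)\rceil,\qquad \ell=\min\Big\{1,\ \tfrac12\sqrt{L/(e\sigma^2s)}\Big\}.
$$

On $[0,\ell]$, the terms of degree above $L$ contribute at most $\sum_{k>L}2^{-k}\le V/2$ in absolute value. The truncation of $\psi$ to degree $L$ therefore varies by at most $2V$ there, and it has the same derivative at $0$. Markov's inequality gives $sV/m\le2VL^2/\ell$. Hence

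$$
s\le s_0:=\max\{2mL^2,\ 16e\sigma^2m^2L^3\},
$$

and $\chi$ has a decision tree of depth at most $2s_0^8$.

**A decision tree for $U$.** The function $\chi$ is nonconstant and is determined by $U$, so at each leaf of its tree $U$ takes fewer values than before. These values are still at least $\delta$ apart. The restriction of $U$ is again of the form $T_\rho\alpha'$, where the stochastic matrix $\alpha'$ is obtained by averaging $\alpha$ over the effects of the queried units.

Repeating the argument at most $m-1$ times gives a decision tree for $U$ of depth at most

$$
d:=2ms_0^8\le C_\varepsilon\,m^{17}\log^{24}(2/\delta).
$$

Only queried variables can be pivotal, which proves part 1. It also follows that $U$, and hence $\alpha=T_rU$, has degree at most $d$.

**The sum of the differences.** Let $h$ be a real function of degree at most $d$ with $|h|\le1$. Then $\sum_i|\Delta_ih(y)|\le4d^2$ for every $y$. A bound of this kind is due to Filmus, Hatami, Keller and Lifshitz (2016), and we include the short argument.

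Let $I$ be the set of coordinates whose flip at $y$ increases $h$. Flip each coordinate in $I$ independently with probability $t$. The resulting mean of $h$ is a polynomial of degree at most $d$, bounded by $1$ on $[0,1]$. Its derivative at $0$ is $\sum_{i\in I}|\Delta_ih(y)|$, which is at most $2d^2$ by Markov's inequality. The coordinates whose flip decreases $h$ are treated in the same way.

Finally, the values of $\alpha=T_rU$ lie in the span of the columns of $g$, which has dimension at most $m$. Let $\lambda_j$ be the coordinate functionals of an Auerbach basis of this span. Then $\|v\|\le\sum_j|\lambda_j(v)|$ on the span, and $|\lambda_j(\alpha_y)|\le1$. Applying the scalar bound to each $\lambda_j\circ\alpha$ and summing proves part 2. $\blacksquare$

## Appendix B. Proof of Theorem 10

The functions $\Xi_k$ give the lower bound for every $\varepsilon$. For $\varepsilon\ge\frac14$, the upper bound follows from Theorem 9. Suppose therefore that $\rho$ is transcendental, and take an abstraction with deterministic $\alpha$, with $|X'|\le m$ and with strength at least $\delta$.

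Write $\alpha=\sum_j\alpha^{(j)}$ as a sum of homogeneous parts. These have rational values, and $U=\sum_j\rho^j\alpha^{(j)}$. By transcendence,

$$
\tau(x)=\tau(x')\quad\Longrightarrow\quad\alpha^{(j)}(x)=\alpha^{(j)}(x')\ \text{ for all }j. \tag{5}
$$

For an event $A\subseteq Y'$, the nonzero homogeneous parts of $p(y)=\alpha_y(A)$ are thus mutually orthogonal functions that are constant on the cells of $\tau$. So there are at most $m$ of them.

Let $k\ge m$ be the least integer with $(2erk)^m\rho^k<\delta$. Then $k=(1+o(1))\log(1/\delta)/\log r$. We claim that

$$
\tau(x)\ne\tau(x')\quad\Longrightarrow\quad\alpha^{(j)}(x)\ne\alpha^{(j)}(x')\ \text{ for some }j\le k. \tag{6}
$$

Suppose not. Choose $A$ so that $\psi(t)=T_tp(x)-T_tp(x')$ satisfies $|\psi(\rho)|\ge\delta$. We have $|\psi|\le1$ on $[0,1]$. Allowing zero coefficients, we can write

$$
\psi(t)=\sum_{l=1}^mc_lt^{j_l},\qquad j_l>k .
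$$

Turán's first main theorem (Turán, 1984) states that for complex numbers $\beta_l,z_l$ with $|z_l|\ge1$, and any integer $k\ge m$,

$$
\Big|\sum_{l=1}^m\beta_l\Big|\le\Big(\frac{2ek}{m}\Big)^m\max_{\nu=k-m+1,\dots,k}\Big|\sum_{l=1}^m\beta_lz_l^\nu\Big|.
$$

Take $\beta_l=c_l\rho^{j_l}$ and $z_l=r^{j_l/k-1}\ge1$. For $\nu$ in the stated range,

$$
\Big|\sum_l\beta_lz_l^\nu\Big|=\rho^\nu\,\big|\psi(\rho^{1-\nu/k})\big|\le\rho^{k-m}.
$$

Hence $|\psi(\rho)|\le(2erk)^m\rho^k<\delta$. This contradiction proves (6).

If $X_i$ is relevant, (6) shows that $\Delta_i\alpha^{(j)}$ is not identically zero for some $j\le k$. A nonzero multilinear polynomial of degree at most $k$ is nonzero on at least a fraction $2^{-k}$ of the cube, since it stays nonzero however the variables outside a monomial of top degree are fixed. By (5), $X_i$ is pivotal wherever $\Delta_i\alpha^{(j)}\ne0$. Part 1 of Lemma 8 now gives

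$$
N\le d\,2^k=\delta^{-1/\log_2r+o(1)}.\qquad\blacksquare
$$
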